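\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{The Test--Delay Tradeoff in Nonadaptive Tropical Group Testing with Bounded Ct Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In tropical group testing, specimens may join a PCR test after a delay. If Ct values are unbounded, delays are known to do little for zero-error nonadaptive testing: finding $d$ infected persons among $n$ still takes about $d^2\log n$ tests. We study what delays can save when Ct values lie in $\{0,\ldots,L\}$, recovery is exact with zero error, and $3\le d\le n^{1/3}$. Let $\ell$ be the maximum delay and let $q=\lfloor \ell/(L+1)\rfloor+2$. For every fixed $d$, we show that the optimal number of nonadaptive tests is $\Theta(\log n/\log q+\log\log n)$, uniformly in $\ell$ and $L$. For general $d$ we determine it within a factor $O(d^2)$, and we find a doubly exponential threshold. For fixed $\eta>0$, if $q\le 2^{2^{(1-\eta)d}}$, then $\Omega(d^2\log n/\log d)$ tests remain necessary. If $q\ge 2^{2^{(1+\eta)d}}$ and $n$ is large, then $O(d2^{-\eta d}\log n)$ tests suffice. For unlimited delay, we show that the problem is asymptotically equivalent to that of binary covering arrays. This gives a converse to the Hajnal--Spencer construction of scrambling permutations.
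\end{abstract}

\section{Introduction}
\label{sec:intro}

A PCR machine doubles the viral material in a tube once per cycle and reports the cycle at which it becomes detectable. This number is the \emph{Ct value}. In a pool the strongest specimen dominates, and adding a specimen $\delta$ cycles late raises its Ct value by $\delta$. Wang, Gabrys and Vardy~\cite{WGV} turned these two facts into a model. Person $j\in[n]$ has a Ct value $x_j$, which is a nonnegative integer if $j$ is infected and $\infty$ otherwise. A nonadaptive scheme with $t$ tests and maximum delay $\ell$ is a \emph{schedule matrix} $S\in\{0,\ldots,\ell,\infty\}^{t\times n}$. Test $k$ returns
\[
(S\odot x)_k=\min_{j\in[n]}\,(S_{kj}+x_j).
\]
The schedule is a $(t,n,d)$-\emph{tropical code} if $S\odot x$ determines $x$ whenever at most $d$ persons are infected.

The appeal of delays is that one test can then carry about $\log\ell$ bits. Adaptive schemes achieve this, using about $4d\log n/\log\ell$ tests~\cite[Thm.~41]{WGV}. Nonadaptive schemes have not. The codes of Kwan and Wang~\cite{KW} allow exponentially long delays, yet they use $O(d^2\log n)$ tests, which binary group testing achieves with no delays.

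The obstacle is masking. If Ct values are unbounded, a weak specimen can be hidden by a strong one however long the strong one is held back. Real Ct values, however, lie in a bounded range, and a delay longer than that range overrides every difference in viral load. We ask how many tests such delays save, and how long they have to be.

\begin{defn}
A schedule $S$ is a $(t,n,d)$-tropical code \emph{with Ct range $L$} if $x\mapsto S\odot x$ is injective on the vectors in $\{0,\ldots,L,\infty\}^n$ that have at most $d$ finite entries. Let $T=T(n,d,\ell,L)$ be the least $t$ for which such a code exists with maximum delay at most $\ell$.
\end{defn}

Our bounds depend on $\ell$ and $L$ only through
\[
q=\left\lfloor\frac{\ell}{L+1}\right\rfloor+2 .
\]
This counts the entry times that can be spaced more than $L$ cycles apart, including ``never''. Throughout, we write
\begin{align*}
\lambda&=\log n, & F&=2^d\left(\frac{\lambda}{\mu}+\log\lambda\right),\\
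\mu&=\log\min\{q,n\}, & \Delta&=d-\log\mu .
\end{align*}

\begin{thm}
\label{thm:main}
There are absolute constants $c,C>0$ such that, for all integers $\ell,L\ge0$ and $3\le d\le n^{1/3}$,
\begin{enumerate}
\item[(a)] $T\le C\min\{d^2\lambda,\ dF\}$;
\item[(b)] $T\ge c\min\{\lambda,\ F\}$;
\item[(c)] $T\ge c\,\Delta^2\lambda/\log\Delta$, provided that $\Delta\ge2$.
\end{enumerate}
\end{thm}

For fixed $d\ge3$, this gives the whole tradeoff up to a constant factor:
\begin{equation}
\label{eq:fixed}
T=\Theta\left(\frac{\log n}{\log q}+\log\log n\right).
\end{equation}
So nonadaptive tests can also carry on the order of $\log q$ bits each. The price is a factor exponential in $d$, where adaptive schemes pay a linear one. As a result, delays save at most a factor $O(\log d)$ until $q$ is doubly exponential in $d$ (Corollary~\ref{cor:threshold}).

For unlimited delay we prove a sharper statement. Theorem~\ref{thm:covering} determines the logarithm of the largest population that $t$ tests can handle, within a factor $t^2$, in terms of binary covering arrays.

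{\bf Notation.} Logarithms are to base $2$, and $[n]=\{1,\ldots,n\}$. Rows of a matrix are tests and columns are persons. Sets of persons and families of sets are written in calligraphic letters.

\section{Summary of Existing Results}
\label{sec:summary}

A binary matrix is \emph{$r$-disjunct} if the support of no column lies in the union of the supports of $r$ others. Such matrices exist with $O(r^2\log n)$ rows~\cite{PR}. For $2\le r\le n^{1/3}$ they need $\Omega(r^2\log n/\log r)$ rows~\cite{DR,Furedi}.

With unbounded Ct values, the finite entries of a $(t,n,d)$-tropical code form a $(d-1)$-disjunct matrix~\cite[Thm.~25]{WGV}. The binary lower bound therefore applies for every $\ell$. The constructions of~\cite{KW} are for this model, and rest on the sufficient condition of double disjunction from~\cite{WGV}. Paligadu, Johnson and Aldridge~\cite{PJA} consider finitely many Ct values, but with small error probability and without delays.

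In \emph{cascaded} group testing, introduced by Mirza, Karamchandani and Balachandran~\cite{MKB}, a test is an ordered list and reveals its first infected member. They characterize the zero-error nonadaptive designs, and construct designs with far fewer than $\log n$ tests for constant $d$. This corresponds to the case $q>n$ of our problem. The following notion covers all $q$.

\begin{defn}[Suitable Array]
An array $A\in\{0,\ldots,q-1\}^{t\times n}$ is \emph{$r$-suitable} if, for every column $z$ and every nonempty set $\mathcal B$ of at most $r$ other columns, some row $k$ has $A_{kz}<A_{kb}$ for all $b\in\mathcal B$.
\end{defn}

For $q=2$, these are the $r$-disjunct matrices with $0$ and $1$ exchanged. For $q\ge n$, ties can be broken so that every row is a permutation. This gives the suitable, or scrambling, sets of permutations of Dushnik~\cite{Dushnik} and Spencer~\cite{Spencer}. Using a lexicographic construction due to Hajnal, Spencer showed that $O(r2^r\log\log n)$ permutations suffice. He also showed that $\Omega(\log\log n)$ are needed for $r\ge2$. Kierstead~\cite{Kierstead} proved lower bounds of order $2^r\log\log n$ for $r$ up to about $\log\log n$, and of order $(r-\log\log n)^2\log n/\log r$ in a range beyond it. Ho\c{s}ten and Morris~\cite{HM} solved the case $r=2$ exactly.

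Thus the two endpoints $q=2$ and $q\ge n$ of Theorem~\ref{thm:main} are essentially classical, and its contribution is the range between them. The endpoint results say little there. For fixed $d$ and $q$, the permutation bounds grow only as $\log\log n$. Replacing each row by $q-1$ binary rows gives a lower bound of order $d^2\log n/(q\log d)$, which leaves open that a delay linear in $d$ could save a factor of $d$.

Hajnal's construction starts from the following objects.

\begin{defn}
Sets $E_1,\ldots,E_M\subseteq[t]$ are \emph{$r$-independent} if any $r$ or fewer of them still have a common element after any of the chosen sets are replaced by their complements. Let $M_r(t)$ be the largest possible $M$.
\end{defn}

These are the binary covering arrays of strength $r$. Kleitman and Spencer~\cite{KS} showed that, for each $r\ge2$ and all large $t$,
\begin{equation}
\label{eq:KS}
\frac{c_1t}{r2^r}\le\log M_r(t)\le\frac{c_2t}{2^r},
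\end{equation}
where $c_1,c_2>0$ are absolute constants.

\section{Result I: A Probabilistic Construction}
\label{sec:upper}

\subsection{Reduction to suitable arrays}

\begin{lemma}
\label{lem:reduction}
Let $n,d\ge2$. Consider codes with Ct range $L$ and maximum delay at most $\ell$, and $t\times n$ arrays over $\{0,\ldots,q-1\}$.
\begin{enumerate}
\item[(i)] A $(t,n,d)$-tropical code yields a $(d-1)$-suitable array.
\item[(ii)] A $d$-suitable array yields a $(t,n,d)$-tropical code.
\item[(iii)] If $q>n$, a $(d-1)$-suitable array yields a $(t,n,d)$-tropical code.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[\bf Proof]
(i) Put $A_{kj}=\lfloor S_{kj}/(L+1)\rfloor\le q-2$ if $S_{kj}$ is finite, and $A_{kj}=q-1$ otherwise. Let $z\notin\mathcal B$ and $1\le|\mathcal B|\le d-1$. Compare two inputs. In the first, the infected set is $\mathcal B$ and all its Ct values are $0$. In the second, $z$ is also infected, with Ct value $L$. Some test $k$ distinguishes them, so $S_{kz}+L<S_{kb}$ for all $b\in\mathcal B$. Hence $A_{kz}<A_{kb}$ for all $b\in\mathcal B$.

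(ii) Put $S_{kj}=(L+1)A_{kj}$ if $A_{kj}\le q-2$, and $S_{kj}=\infty$ otherwise. By suitability, every column has a finite delay. So the infected set $\mathcal D$ is empty exactly when all outcomes are $\infty$. Suppose it is not empty. Dividing outcome $k$ by $L+1$ and rounding down, with $\infty$ read as $q-1$, gives
\begin{equation}
\label{eq:y}
y_k=\min_{j\in\mathcal D}A_{kj}.
\end{equation}
By suitability, $z\notin\mathcal D$ if and only if $A_{kz}<y_k$ for some $k$. This identifies $\mathcal D$. Each $z\in\mathcal D$ has a row $k$ in which its delay is finite and every other infected person is absent or enters at least $L+1$ cycles later. That test returns $S_{kz}+x_z$.

(iii) Break ties so that each row is a permutation of $\{0,\ldots,n-1\}$, and define $S$ as in (ii). All delays are finite, since $n-1\le q-2$. Each test now reveals the first infected person in its order, together with that person's Ct value. Every infected person is first in some test.
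\end{IEEEproof}

\subsection{Construction}
\label{sec:construction}

As in Hajnal's construction, we label persons by words and compare the words lexicographically. An entry has only $\log q$ bits, so it cannot hold a whole label. We therefore hash each letter to a single digit, using different hashes in different rows. Rows come in blocks that share their hashes and differ only in which digits are reversed.

Let $d\ge3$ and $0<\epsilon<1$. Put $\beta=2^{6d}$, let $H\ge1$ be an integer with $\beta^H\le q$, and set
\[
m=\lceil n^{1/H}\rceil,\qquad
\tau=\left\lceil\log\frac{2H}{\epsilon}+\frac{\log m}{d}\right\rceil .
\]
Label the persons by distinct words in $[m]^H$. We call the $H$ positions \emph{levels}. For each $\nu\in\{0,\ldots,d-1\}$, form a \emph{batch} of
\[
a_\nu=\left\lceil48\,d\tau(\nu+1)(3/2)^\nu\right\rceil
\]
blocks. For each block $i$ of batch $\nu$ and each level $h$, choose independently
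\begin{itemize}
\item a uniform real $g_{i,h}(w)\in[0,1)$ for every letter $w\in[m]$;
\item a uniform vector $v_{i,h}\in\F_2^{d-\nu+1}$.
\end{itemize}
Block $i$ has one row for each $u\in\F_2^{d-\nu+1}$. In this row, the $h$th digit of a word $j=(j_1,\ldots,j_H)$ is
\[
\begin{cases}
\lfloor\beta g_{i,h}(j_h)\rfloor&\text{if }u\cdot v_{i,h}=0,\\
\beta-1-\lfloor\beta g_{i,h}(j_h)\rfloor&\text{if }u\cdot v_{i,h}=1.
\end{cases}
\]
The entry of $j$ is the base-$\beta$ number with these digits, the first being the most significant. It is at most $q-1$.

\subsection{Performance of the construction}

\begin{thm}
\label{thm:construction}
The array of Section~\ref{sec:construction} has $t\le1600\,d2^d\tau$ rows. With probability at least $1-\epsilon$, it is $d$-suitable and the resulting tropical code can be decoded with $O(dHmt)$ arithmetic operations.
\end{thm}

\begin{IEEEproof}[\bf Proof]
The number of rows is
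\[
\sum_{\nu}2^{d-\nu+1}a_\nu\le98\,d2^d\tau\sum_{\nu\ge0}(\nu+1)(3/4)^\nu=1568\,d2^d\tau .
\]
Consider a word $z\in[m]^H$ and a list $b^1,\ldots,b^d$ of words different from $z$, with repetitions allowed. Let $h(b)$ be the first level at which $b$ differs from $z$. We show that, with probability at least $1-\epsilon$, every such choice satisfies:
\begin{itemize}
\item[$(*)$] in some row, for every $b$ in the list, digit $h(b)$ of $z$ is smaller than digit $h(b)$ of $b$.
\end{itemize}
The earlier digits of $z$ and $b$ agree, so $(*)$ implies suitability. We will use the inequality
\begin{equation}
\label{eq:tau}
2^{d\tau}\ge(2H/\epsilon)^d\,m .
\end{equation}

\emph{Good blocks.} Let $s_h$ be the number of list entries with $h(b)=h$, and call $h$ \emph{used} if $s_h\ge1$. Write the number of used levels as $d-\nu$. Then the sum of $s_h-1$ over the used levels is $\nu$. Call a block $i$ of batch $\nu$ \emph{good} if
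\begin{enumerate}
\item the vectors $v_{i,h}$ of the used levels are linearly independent, and
\item at each used level $h$, the value $g_{i,h}(z_h)$ lies below all, or above all, of the values $g_{i,h}(b_h)$ with $h(b)=h$.
\end{enumerate}
The first condition fails with probability at most
\[
\sum_{j=0}^{d-\nu-1}2^{j-(d-\nu+1)}<\frac12 .
\]
The second holds at level $h$ with probability at least $2/(s_h+1)\ge(2/3)^{s_h-1}$. Hence the blocks are independently good with probability at least $\frac12(2/3)^\nu$, and the expected number of good blocks is at least $24d\tau(\nu+1)$. By the Chernoff bound, a binomial variable with mean $\theta$ is below $\theta/2$ with probability at most $e^{-\theta/8}$. So there are fewer than $d\tau$ good blocks with probability at most $2^{-3d\tau(\nu+1)}$.

The second condition holds almost surely at levels with $s_h=1$. Goodness therefore depends only on the levels $h(b^1),\ldots,h(b^d)$ and on the letters being compared at levels with $s_h\ge2$. There are at most $3\nu$ such letters, because $s+1\le3(s-1)$ for $s\ge2$. Thus batch $\nu$ has to meet at most $H^dm^{3\nu}$ requirements. By~\eqref{eq:tau}, the probability that one of them has fewer than $d\tau$ good blocks is at most
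\[
H^dm^{3\nu}\,2^{-3d\tau(\nu+1)}\le(\epsilon/2)^{3d}.
\]

\emph{Collisions.} Say that two distinct letters $w,w'$ \emph{collide} at level $h$ of block $i$ if $\lfloor\beta g_{i,h}(w)\rfloor=\lfloor\beta g_{i,h}(w')\rfloor$. For $d\ge3$ we have $ea_\nu/\tau\le49e\,d^2(3/2)^{d-1}\le2^{4d}$. So a given pair collides at a given level in $\tau$ or more blocks of batch $\nu$ with probability at most
\[
\binom{a_\nu}{\tau}\beta^{-\tau}\le\left(\frac{ea_\nu}{\tau\beta}\right)^{\tau}\le2^{-2d\tau}.
\]
By~\eqref{eq:tau}, this happens for some level and some pair with probability at most $Hm^22^{-2d\tau}\le(\epsilon/2)^{2d}$.

Summing over the $d$ batches, neither kind of failure occurs with probability at least $1-2d(\epsilon/2)^{2d}\ge1-\epsilon$. Assume this, and fix $z$ and the list. Each $b$ collides with $z$ at level $h(b)$ in at most $\tau-1$ blocks of batch $\nu$. Some good block therefore has none of these $d$ collisions. In that block, linear independence gives a $u$ that reverses exactly those used levels at which $z$ lies above the others. This row satisfies $(*)$.

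\emph{Decoding.} Suppose somebody is infected, and compute the numbers $y_k$ of~\eqref{eq:y}. A word $w$ of length $h$ determines $h$ digits in each row. Say that $w$ \emph{passes} if, in every row $k$, these digits form a number at least as large as the number formed by the first $h$ digits of $y_k$. Every prefix of an infected label passes. Any other $w$ fails, by $(*)$ applied to an extension $z$ of $w$ and the list of infected labels. So we can find the infected labels level by level, trying the $m$ extensions of each of at most $d$ passing prefixes. Each trial costs $O(t)$ operations. The Ct values are then read off as in Lemma~\ref{lem:reduction}.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:main}(a)]
A $d$-disjunct matrix and Lemma~\ref{lem:reduction}(ii) give $T=O(d^2\lambda)$. If $\mu<6d$, then $dF\ge2^d\lambda/6\ge d^2\lambda/7$, and we are done. Otherwise apply Theorem~\ref{thm:construction} with $\epsilon=1/2$ and $H=\lfloor\mu/(6d)\rfloor$. Then $\mu/(12d)\le H\le\lambda$ and $\log m\le1+12d\lambda/\mu$. Hence $\tau=O(\log\lambda+\lambda/\mu)$, and $T=O(dF)$.
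\end{IEEEproof}

\section{Result II: Lower Bounds for All Schedules}
\label{sec:lower}

Take an optimal code, and let $t=T$. Lemma~\ref{lem:reduction}(i) gives a $(d-1)$-suitable array $A$ with $t$ rows. Each row takes at most $\min\{q,n\}=2^\mu$ distinct values.

Say that a column $b\ne z$ \emph{masks} $z$ on row $k$ if $A_{kb}\le A_{kz}$. By suitability, at least $d$ columns are needed to mask $z$ on all rows. Say that $z$ \emph{wins} a nonempty set $E$ of rows if every other column masks $z$ on fewer than half of the rows of $E$.

\begin{lemma}
\label{lem:win}
Each nonempty set $E$ of rows is won by at most one column. If $z$ does not win $E$, then some column masks $z$ on at least half of $E$.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
Take two columns. On every row, one of them masks the other. So one of them masks the other on at least half of $E$, and they cannot both win. The second claim restates the definition.
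\end{IEEEproof}

Winning sets play the part that own subsets play in lower bounds for disjunct matrices~\cite{Furedi}. The two bounds below are modeled on those of Kierstead~\cite{Kierstead} for permutations. What the finite alphabet adds is that we need not halve the unmasked rows down to nothing. Once about $\lambda/\mu$ rows remain, one column that agrees with $z$ on them masks them all.

\subsection{The exponential bound}

The second estimate in the next lemma is the familiar $\log\log n$ bound for scrambling permutations~\cite{Spencer}.

\begin{lemma}
\label{lem:two}
A $2$-suitable array with $p$ rows, each taking at most $2^\mu$ values, has at most $\min\{2^{\mu p},2^{2^p}\}$ columns.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
The columns are distinct, which gives the first bound. For the second, put
\begin{equation}
\label{eq:W}
W(z,b)=\{k:A_{kz}<A_{kb}\}
\end{equation}
and $\mathcal W_z=\{W(z,b):b\ne z\}$. By suitability, any two members of $\mathcal W_z$, equal or not, intersect. The set $W(b,z)\in\mathcal W_b$ is disjoint from $W(z,b)\in\mathcal W_z$, so it is not in $\mathcal W_z$. Hence the families $\mathcal W_z$ are distinct.
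\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:main}(b)]
We may assume that $t\le\lambda/4$. Then at most $2^t\le n^{1/4}$ columns win any set of rows. For each other column $z$, apply Lemma~\ref{lem:win} repeatedly to the rows on which $z$ is still unmasked. After $d-3$ steps, these rows form a set $E(z)$ of size at most $t/2^{d-3}$.

Since $n\ge27$, some set $E$ equals $E(z)$ for at least $n^{3/4}-1\ge\sqrt n$ columns $z$. These columns, restricted to $E$, form a $2$-suitable array. Indeed, if one or two of them masked $z$ on all of $E$, then at most $d-1$ columns would mask $z$ on all rows. Lemma~\ref{lem:two} now gives
\[
\frac{t}{2^{d-3}}\ge|E|\ge\max\left\{\frac{\lambda}{2\mu},\ \log\lambda-1\right\}.
\]
As $\log\lambda\ge2$, it follows that $t\ge F/32$.
\end{IEEEproof}

\subsection{The quadratic bound}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:main}(c)]
We have $F\ge2^\Delta\lambda\ge\lambda$, so part~(b) gives $t=\Omega(\lambda)$. We may therefore assume that $\Delta$ exceeds a large absolute constant. Then $n\ge d^3\ge\Delta^3$ is also large. We may further assume that $t\le\Delta^2\lambda$.

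For real $\alpha$ with $0<\alpha\le\Delta^2\lambda$, put $\xi=\alpha/(\Delta^2\lambda)$. The number of sets of at most $\alpha$ rows is at most
\begin{equation}
\label{eq:count}
\xi^{-\alpha}(1+\xi)^t\le\left(e\Delta^2\lambda/\alpha\right)^{\alpha}.
\end{equation}
Set
\[
\alpha_0=\frac{\lambda}{\mu\Delta},\qquad
\alpha_1=\frac{\lambda}{8\log\Delta},\qquad
a=\max\{1,\lfloor\alpha_1\rfloor\},
\]
so that $\alpha_1/2\le a\le\lambda$. Call a column $z$ \emph{ordinary} if
\begin{itemize}
\item[(O1)] it wins no set of at most $a$ rows, and
\item[(O2)] on each set of at most $\alpha_0$ rows, some other column agrees with $z$.
\end{itemize}

We claim that at least half of the columns are ordinary. If $\alpha_1\ge1$, then by Lemma~\ref{lem:win} and~\eqref{eq:count}, the number of columns violating (O1) is at most
\[
(8e\Delta^2\log\Delta)^{\alpha_1}\le\Delta^{4\alpha_1}=\sqrt n .
\]
If $\alpha_1<1$, then $a=1$ and this number is at most $t\le n^{2/3}\log n$. A column violating (O2) is determined by a set of at most $\alpha_0$ rows and by its entries on them. By~\eqref{eq:count}, there are at most $(e\Delta^3\mu2^\mu)^{\alpha_0}$ such columns. Since $\mu\ge1$, the logarithm of this quantity is at most
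\[
\frac{\lambda}{\Delta}\left(\log(e\Delta^3)+2\right)\le\frac\lambda2 .
\]
The claim follows because $n$ is large. We now mask an ordinary column in four stages.

\emph{Stage 1.} Let $s=\lceil\Delta/4\rceil$, and choose distinct columns $z,b_1,\ldots,b_s$ uniformly at random. On a given row, $z$ is strictly smaller than all the $b_i$ with probability at most $1/(s+1)$, by symmetry. Conditioning on $z$ being ordinary at most doubles this probability. So we can fix an ordinary $z$ and $s$ other columns that leave at most $2t/(s+1)\le8t/\Delta$ rows unmasked.

\emph{Stage 2.} While at least $a$ rows are unmasked, take $a$ of them. By (O1), one column masks at least half of these. This stage uses at most $16t/(\Delta a)$ columns.

\emph{Stage 3.} Fewer than $a\le\lambda$ rows remain. By (O1), one more column always suffices to halve their number. After at most $\lceil\log(\mu\Delta)\rceil$ such steps, at most $\alpha_0$ rows remain.

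\emph{Stage 4.} By (O2), a single column masks $z$ on all remaining rows.

At least $d=\Delta+\log\mu$ columns must have been used. Therefore
\[
\frac\Delta4+\frac{16t}{\Delta a}+\log\mu+\log\Delta+3\ge\Delta+\log\mu .
\]
For large $\Delta$, this gives $16t/(\Delta a)\ge\Delta/2$. Hence
\[
t\ge\frac{\Delta^2a}{32}\ge\frac{\Delta^2\lambda}{512\log\Delta},
\]
as required.
\end{IEEEproof}

\section{Result III: Unlimited Delay}
\label{sec:unlimited}

Let $N_d(t)$ be the largest $n$ for which there is a $(t,n,d)$-tropical code with Ct range $L$ and no limit on the delay. By Lemma~\ref{lem:reduction}, this is the largest number of columns in a $(d-1)$-suitable array whose $t$ rows are permutations. In particular, it does not depend on the finite value of $L$.

\begin{thm}
\label{thm:covering}
For all $d\ge3$ and $t\ge2$,
\[
M_{d-1}(t)\le\log N_d(t)\le t^2M_{d-1}(t).
\]
Consequently, for fixed $d$ and $t\to\infty$,
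\[
\log\log N_d(t)=(1+o(1))\log M_{d-1}(t).
\]
\end{thm}

The first inequality is the Hajnal--Spencer construction~\cite{Spencer}. The second shows that no other construction has a better doubly logarithmic rate. To our knowledge, this was known only for $d=3$~\cite{HM}. Our proof views each person as a partial Boolean function. It then uses the halving argument with which Alon, Hanneke, Holzman and Moran~\cite{AHHM} disambiguate partial concept classes.

\begin{IEEEproof}[\bf Proof]
Write $M=M_{d-1}(t)$, and let $E_1,\ldots,E_M$ be $(d-1)$-independent. Label $2^M$ persons by binary words of length $M$. In row $k$, flip bit $h$ of every word whenever $k\in E_h$, and sort the results lexicographically. Suppose $b$ first differs from $z$ at bit $h$. Then $z$ precedes $b$ on the rows of $E_h$ if $z_h=1$, and on the other rows if $z_h=0$. By independence, the array is $(d-1)$-suitable.

Conversely, take a $(d-1)$-suitable array with $n$ columns whose rows are permutations. In the notation of~\eqref{eq:W}, $W(b,z)$ is the complement of $W(z,b)$. Let $\mathcal X$ be the family of subsets of $[t]$ that contain $1$. For each column $z$, define a partial function on $\mathcal X$ by
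\[
f_z(E)=\begin{cases}
1&\text{if }E=W(z,b)\text{ for some }b\ne z,\\
0&\text{if }[t]\setminus E=W(z,b)\text{ for some }b\ne z.
\end{cases}
\]
The two cases exclude each other, because the array is $2$-suitable. Any two columns $z,b$ \emph{conflict}: at whichever of $W(z,b)$ and $W(b,z)$ lies in $\mathcal X$, both $f_z$ and $f_b$ are defined, and they differ.

Say that a set $\mathcal Y$ of columns \emph{shatters} $\mathcal E\subseteq\mathcal X$ if every map $\mathcal E\to\{0,1\}$ is a restriction of some $f_z$ with $z\in\mathcal Y$. A shattered family is $(d-1)$-independent. Indeed, after any choice of complements, its members all have the form $W(z,b)$ for a single $z$, and any $d-1$ or fewer such sets intersect. So a shattered family has at most $M$ members. Let $\sigma(\mathcal Y)$ be the number of families that $\mathcal Y$ shatters. For nonempty $\mathcal Y$,
\begin{equation}
\label{eq:sigma}
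1\le\sigma(\mathcal Y)\le(|\mathcal X|+1)^M\le2^{tM}.
\end{equation}

Fix $E\in\mathcal X$, and let $\mathcal Y_v=\{z\in\mathcal Y:f_z(E)=v\}$ for $v=0,1$. A family shattered by $\mathcal Y_0$ or $\mathcal Y_1$ omits $E$ and is shattered by $\mathcal Y$. If it is shattered by both, then $\mathcal Y$ also shatters it with $E$ added. Therefore
\begin{equation}
\label{eq:split}
\sigma(\mathcal Y_0)+\sigma(\mathcal Y_1)\le\sigma(\mathcal Y).
\end{equation}

We now assign a \emph{record} to each column $z$. Start with $\mathcal Y=[n]$, and go through $\mathcal X$ in a fixed order. At $E$, let $v$ minimize $\sigma(\mathcal Y_v)$, taking $v=0$ in a tie. If $f_z(E)$ is defined and equals $v$, add $E$ to the record and replace $\mathcal Y$ by $\mathcal Y_v$. Otherwise do nothing. Throughout, $z\in\mathcal Y$. By~\eqref{eq:split}, each addition at least halves $\sigma(\mathcal Y)$. By~\eqref{eq:sigma}, the record has at most $tM$ members.

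The record determines $\mathcal Y$ and $v$ at every step. Suppose two columns had the same record. At a set where they conflict, they would see the same $v$, and exactly one of them would record that set. This is a contradiction, so the records are distinct. Hence
\[
n\le(|\mathcal X|+1)^{tM}\le2^{t^2M}.
\]
The last claim of the theorem follows because $\log M=\Theta(t)$ for fixed $d$, by~\eqref{eq:KS}.
\end{IEEEproof}

\section{Comparison}
\label{sec:comparison}

The benchmark is $O(d^2\log n)$ tests, which is achieved both by disjunct matrices and by the codes of~\cite{KW}. Theorem~\ref{thm:main} locates the delay needed to improve on it substantially.

\begin{cor}
\label{cor:threshold}
Let $0<\eta<1$ and $3\le d\le n^{1/3}$.
\begin{enumerate}
\item If $\log\log q\le(1-\eta)d$, then
\[
T=\Omega(\eta^2d^2\log n/\log d).
\]
\item If $\log\log q\ge(1+\eta)d$ and $n$ is sufficiently large in terms of $q$, then
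\[
T=O(d\,2^{-\eta d}\log n).
\]
\end{enumerate}
The implied constants are absolute.
\end{cor}

\begin{IEEEproof}[\bf Proof]
In the first case, $\eta d\le\Delta\le d$. If $\Delta\ge2$, use Theorem~\ref{thm:main}(c). Otherwise $\eta d<2$ and $F\ge2^\Delta\lambda\ge\lambda$, so part~(b) suffices. In the second case, for large $n$ we have $\mu=\log q$ and $\log\lambda\le\lambda/\mu$. Then $F\le2^{1-\eta d}\lambda$, and part~(a) applies.
\end{IEEEproof}

A PCR run of $40$ cycles has $q\le42$, and so $\Delta>d-3$. On such a machine, every zero-error nonadaptive schedule needs $\Omega(d^2\log n/\log d)$ tests. This is so even for $L=0$, where all infected persons have the same known Ct value. The savings of Section~\ref{sec:upper} are asymptotic and need far longer runs.

For fixed $d$, our bounds match and give~\eqref{eq:fixed}, since $\lambda/\mu+\log\lambda\le2\lambda$. For growing $d$, three gaps remain.
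\begin{enumerate}
\item When $\Delta\ge\eta d$ for a fixed $\eta>0$, the bounds differ by a factor $O(\log d)$. At $q=2$, this is the classical gap for disjunct matrices.
\item When $F\le\lambda$, they differ by a factor $O(d)$. By Theorem~\ref{thm:covering}, for unlimited delay and large $n$ this is the gap in~\eqref{eq:KS} for covering arrays.
\item Between these ranges, they differ by a factor at most $O(d^2)$. We do not know the finer shape of the transition.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

For zero-error nonadaptive testing with bounded Ct values, the value of delaying depends on how many Ct ranges fit into the maximum delay. For fixed $d\ge3$, delays divide the number of tests by $\Theta(\log q)$ until it reaches $\Theta(\log\log n)$. For large $d$, savings beyond a factor $O(\log d)$ begin only when $\log\log q$ is about $d$. With unlimited delay and fixed $d\ge3$, lexicographic schedules built from optimal covering arrays attain the optimal doubly logarithmic rate. The leading constant in~\eqref{eq:fixed} for limited delay remains open, even for $d=3$.

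\end{document}
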